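\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ex}{\mathbf{E}}

\title{The Cost of Generalization\\ for the Two-Part MDL Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model for $d$ positive examples of length $n$ should have a short
two-part MDL code, and it should miss at most a fraction $\eta$ of the
unseen words of the language. We determine how far both demands can be
met for arbitrary languages. Asymptotically:
(i) the least possible ratio between the code length and the optimum is
$1/(1-e^{-\eta})$;
(ii) the least randomness deficiency that any learner can guarantee is
$e^{-\eta}dn$;
(iii) one greedy learner attains both bounds; and
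(iv) the ratio is also attained by a randomized MDL algorithm that
generalizes no matter when it is stopped.
For fixed $d$ we find the least error at a given ratio to within
$1/(d+1)$. There are regular languages whose samples can be compressed
by 36\%, while every model that compresses them by 1\% misses almost the
whole language.

{\em Index Terms}---
minimum description length, generalization error, positive examples,
randomness deficiency, Kolmogorov complexity, sample compression
\end{abstract}

\section{Introduction}

Minimum description length (MDL) selects a model by how well it
compresses the examples at hand. A learned grammar, however, is judged
on the words that were not among the examples. We determine how much
compression must be given up in order to do well on those words. A toy
already shows the conflict.

The pages of a flip book are cut into strips, and one assembles a
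creature by choosing a page for each strip. Suppose the book has $d$
pages and very many strips, and Carol is shown $d$ random creatures.
She has then seen about 63\% of the drawings, many of them more than
once. If she copies each of these drawings once, and notes the page
numbers of each creature, she saves more than a third of the work of
copying the creatures in full. As a theory of the book her list is
worthless, because the next creature almost surely contains a drawing
that is not on it. She might hope for a compromise that stores some
drawings and leaves room for new ones. We show that there is none: a
theory that saves her any fixed percentage of the work excludes nearly
all creatures. We also show that no language is worse in this respect
than the flip book.

\subsection{Fit Versus Generalization}

Adriaans and Vit\'anyi \cite{AV} study algorithms that produce shorter
and shorter two-part codes for a sample of positive examples. They
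measure the fit of a model by the randomness deficiency of the sample
in it. They show that the fit can deteriorate during the search, but
that an exhaustive search ends with a model of almost best fit
\cite[Theorem~2]{AV}. In Section~VI-C they state the expectation that
best fit brings the best generalization error, with the proviso that
future data are as typical for the model as the sample was.

Suppose the future data come from the same language as the sample. Can
the theorem be improved so that the final model also generalizes, if
necessary by another algorithm or at a small loss in code length or
fit? Each demand is easy by itself. The sample is an optimal model for
itself but contains no new word, and the set of all words misses
nothing but compresses nothing.

\subsection{Learning From Positive Examples}

The connection between shortest two-part code and best fit is due to
Vereshchagin and Vit\'anyi \cite{VV04,VV10}. Milovanov \cite{Mi}
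treats several examples, and characterizes the union of all nearly
optimal models by a priori probability. Error bounds follow from
Occam's razor \cite{BEHW} if the examples outnumber the bits in the
model, and from universal prediction \cite{HCV} if they outnumber the
bits in the language. We make neither assumption.

Gr\"unwald and Langford \cite{GL} show that two-part MDL can overfit in
classification, and Zhu and Srebro \cite{ZS} find its exact worst-case
limiting error. Those results concern the minimizer of the code length,
for noisy labels and an unfavorably chosen model code. Here the code is
universal, there is no noise, the target belongs to the model class,
and the lower bound applies to all models at once. We know of no
earlier determination of the trade-off between error and code length,
or between error and fit.

Several of our tools are borrowed. Lemma~\ref{lem.cover} is a robust
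form of Shearer's entropy argument \cite{CGFS}. Level sets of
complexity, specified by their cardinality, are used as models in
\cite{GTV}. The recurrence \eqref{eq.rec} is that of greedy submodular
maximization \cite{NWF}. The error bound in Theorem~\ref{th.greedy} is
the leave-one-out argument for stable sample compression
\cite{VC,BHMZ}. Setting a threshold on held-out examples, as in
Section~\ref{sect.anytime}, is standard in conformal prediction
\cite{VGS}. Orthogonal vectors, used in Theorem~\ref{th.two}, are a
known source of examples on common information \cite{CMRSV}.

\subsection{Results}

Fix $0<\eta<1$, and let $d$ and $n$ grow with $\log d=o(n)$. There is a
learner with expected error at most $\eta$ on every language whose
model has, for every sample and up to lower-order terms,
\begin{align*}
\text{two-part code length}&\le\frac{\text{optimal code length}}{1-e^{-\eta}},\\
\text{randomness deficiency}&\le e^{-\eta}dn .
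\end{align*}
Neither constant can be lowered, even by a noncomputable learner. Thus
error $1/2$ costs a factor of about $2.54$, and error $1/10$ a factor
of about $10.5$. Below the factor $e/(e-1)$ the error can be forced to
tend to $1$.

Section~\ref{sect.def} has the definitions.
Theorems~\ref{th.lower} and~\ref{th.fit} are the two lower bounds, and
Theorem~\ref{th.greedy} is the matching upper bound.
Theorem~\ref{th.fixed} treats fixed $d$. Theorem~\ref{th.anytime}
obtains the ratio by an MDL algorithm in the sense of \cite{AV}, all of
whose intermediate models generalize. Section~\ref{sect.simple}
examines the usual remedies for overfitting: bounding the model cost,
giving it more weight, and selecting a minimal sufficient statistic.
As in \cite{AV}, running time is not restricted. The standard facts
(F1)--(F4) that we use are in the Appendix.

\section{Data, Model, and Error}\label{sect.def}

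Logarithms are binary, $t^+=\max\{t,0\}$, and $[d]=\{1,\ldots,d\}$.
We write $K$ for prefix Kolmogorov complexity. The complexity of a
finite set is that of the lexicographic list of its elements.

\begin{definition}
A {\em sample} is a set $D\subseteq\{0,1\}^n$ of $d$ words. A
{\em model} for $D$ is a set $M$ with $D\subseteq M\subseteq\{0,1\}^n$.
With $m=|M|$, its {\em two-part code length} and the
{\em randomness deficiency} of $D$ in it are
\begin{align*}
\Lambda(M)&=K(M)+\log\tbinom md,\\
\delta(D\mid M)&=\log\tbinom md-K(D\mid M).
\end{align*}
The least $\Lambda(M)$ over the models with $K(M)\le\alpha$ is
$\lambda_D(\alpha)$. An {\em MDL algorithm} outputs a sequence of pairs
$(p,M)$, where $p$ is a program of at most $\alpha$ bits that prints
the model $M$, with strictly decreasing values of $|p|+\log\binom md$.
\end{definition}

These are the notions of \cite{AV}, except that there the model also
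records $d$, at a cost of $O(\log d)$ bits. Every model has
$\Lambda(M)\ge K(D)-O(\log 2d)$, and $\Lambda(D)=K(D)$. So $K(D)$ is
the optimal code length, and our upper bounds in terms of $K(D)$ also
hold in terms of $\lambda_D(\alpha)$, for every $\alpha$. From
$K(D)\le K(M)+K(D\mid M)+O(1)$ we have
\begin{equation}\label{eq.def}
\delta(D\mid M)\le\Lambda(M)-K(D)+O(1).
\end{equation}

\begin{definition}
A {\em language} is a set $L\subseteq\{0,1\}^n$ with $|L|>d$. A
{\em random sample} from $L$ is a uniformly chosen $d$-element subset.
The {\em error} of a model $M$ for a sample from $L$ is the fraction of
the unseen words that it misses,
\[
\err_L(M)=\frac{|L\setminus M|}{|L|-d}.
\]
A {\em learner} is any rule, possibly randomized or noncomputable, that
assigns to each sample a model for it.
\end{definition}

The error counts only missing words. Superfluous words are paid for in
$\Lambda$ and $\delta$. The ratios that occur below are
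\[
\rho(d,k)=\frac1{1-(1-1/d)^k},
\]
which tend to $1/(1-e^{-\eta})$ when $d\to\infty$ and $k/d\to\eta$.

\section{Short Codes Need Not Generalize}\label{sect.lower}

\subsection{Flip Book Languages}

Let $n\to\infty$, with $d=d(n)\ge2$ and $\log d=o(n)$. Put
\[
\ell=\lceil\log d\rceil,\quad w=\lceil\sqrt{n\ell}\,\rceil,\quad
s=\Big\lfloor\frac{n-1}{w+\ell}\Big\rfloor .
\]
Then $s\to\infty$, $sw=n-o(n)$, and $s\ell\sim\sqrt{n\ell}=o(n)$.
We also put $\xi=s^{-1/4}$ and $\gamma=e^{-\sqrt s}$. Both tend to $0$,
and $e^{-2\xi^2s}=\gamma^2$.

A {\em book} $z$ is an array of blocks $z_{a,i}\in\{0,1\}^w$ with rows
$a\in[s]$ and columns $i\in[d]$. It has $N=dsw=dn-o(dn)$ bits. A
{\em pattern} $\pi\in[d]^s$ {\em selects} the positions $(a,\pi_a)$ and
gives the $n$-bit word
\[
x(z,\pi)=1\,\pi_1z_{1,\pi_1}\,\pi_2z_{2,\pi_2}\cdots
\pi_sz_{s,\pi_s}\,0\cdots0,
\]
where each $\pi_a$ takes $\ell$ bits. Let $P_z$ be the set of these
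$d^s$ words. A set $M$ {\em covers} $z$ if $|M\cap P_z|\ge\gamma d^s$.

\begin{lemma}\label{lem.cover}
If a set $M\subseteq\{0,1\}^n$ of $m$ words covers $z$, then
$K(z\mid M)\le d\log m+o(dn)$, uniformly in $M$ and $z$.
\end{lemma}

\begin{proof}
The set $E$ of books covered by $M$ can be computed from $M$ and $d$,
so it suffices to show $\log|E|\le d\log m+o(dn)$. Let $Z$ be uniform
on $E$, and fix an order of the positions. For $z\in E$, let
$p_{a,i}(z)$ be the probability that $Z_{a,i}=z_{a,i}$, given that $Z$
and $z$ agree in all earlier positions. The product of all
$p_{a,i}(z)$ is $1/|E|$. Define
\begin{align*}
\kappa_{a,i}(z)&=\min\{w,\ \log1/p_{a,i}(z)\},\\
S(z,\pi)&=\textstyle\sum_a\kappa_{a,\pi_a}(z).
\end{align*}
Given $Z$, let $\Pi$ be uniform among the patterns with
$x(Z,\Pi)\in M$. We estimate $\Ex S(Z,\Pi)$ from both sides.

{\em From below.} Every distribution $p$ on $2^w$ values satisfies
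$\sum_vp(v)(\log1/p(v)-w)^+\le1$. Indeed, with $t=2^wp(v)$, each
nonzero term is $2^{-w}t\log1/t\le2^{-w}$. So the truncation at $w$
loses at most one bit per position in expectation, and
$\mu(z)=\frac1d\sum_{a,i}\kappa_{a,i}(z)$ satisfies
\[
\Ex\mu(Z)\ge\frac{\log|E|}d-s .
\]
For fixed $z$ and uniform $\pi$, the quantity $S(z,\pi)$ is a sum of
$s$ independent terms in $[0,w]$, with mean $\mu(z)\le sw$. By (F4) it
is below $\mu(z)-\xi sw$ for at most a fraction $\gamma^2$ of all
patterns. That is at most a fraction $\gamma$ of the patterns with
$x(z,\pi)\in M$. Hence
\[
\Ex S(Z,\Pi)\ge\frac{\log|E|}d-s-(\xi+\gamma)sw .
\]

{\em From above.} Fix a word $y\in M$ of the form $x(z,\pi)$. It
determines $\pi$ and the selected blocks. Summing over the $z\in E$
with $x(z,\pi)=y$, we get
\[
\sum_z\frac{2^{S(z,\pi)}}{|E|}\le
\sum_z\ \prod_{(a,i):\,i\ne\pi_a}p_{a,i}(z)\le1 .
\]
For the last step, sum out the unselected blocks from the last position
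to the first. Adding over $y$ gives $\Ex2^{S(Z,\Pi)}\le m$, and so
$\Ex S(Z,\Pi)\le\log m$ by Jensen's inequality.

The two estimates prove the lemma, as $s+(\xi+\gamma)sw=o(n)$.
\end{proof}

By (F1) there is a book with $K(z)\ge N$, which we call
{\em incompressible}. We have $K(z)\le K(M)+K(z\mid M)+O(1)$ and
$d\log m\le\log\binom md+d\log d$. Therefore, for an incompressible $z$
and any model $M$,
\begin{equation}\label{eq.cover}
M\text{ covers }z\ \Longrightarrow\ \Lambda(M)\ge dn-o(dn).
\end{equation}

\begin{lemma}\label{lem.seen}
Choose $j\le d$ distinct patterns uniformly at random, and let $u$ be
the number of positions selected by at least one of them. With
probability $1-o(1)$, uniformly in $j$,
\[
uw=\big(1-(1-1/d)^j\big)dn+o(dn).
\]
\end{lemma}

\begin{proof}
Independent patterns are distinct except with probability
$d^{2-s}=o(1)$, so we may take the patterns independent. Then the $s$
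rows contribute to $u$ independent amounts in $[0,d]$, each of mean
$d(1-(1-1/d)^j)$. By (F4), $u$ is within $\xi sd$ of its mean except
with probability $2\gamma^2$.
\end{proof}

\subsection{The Cost in Code Length}

\begin{theorem}\label{th.lower}
Fix $0<\eta\le1$, and let $d\to\infty$ with $\log d=o(n)$. For large
$n$ there is a language $L$ with $K(L)\le dn$ such that:

(i) with probability $1-o(1)$, a random sample from $L$ has
$K(D)\le(1-e^{-\eta}+o(1))\,dn$;

(ii) every model $M$, for any sample from $L$, has
$\Lambda(M)\ge(1-o(1))\,dn$ or $\err_L(M)\ge\eta-o(1)$.
\end{theorem}

\begin{proof}
Let $F$ consist of the lexicographically first
$\lceil d^s(1-\eta)/\eta\rceil$ words. These begin with $0$, and an
index in $F$ takes $s\ell+O(1)=o(n)$ bits. Put $L_z=P_z\cup F$, so that
$P_z$ is a fraction $\eta-o(1)$ of $L_z$. Take $L=L_z$ with $z$
incompressible. Then $K(L)\le N+s\ell+O(\log dn)$, which is at most
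$dn$ for large $n$ because $N\le dn-ds\ell$.

(i) By (F4), the number $j$ of sample words in $P_z$ is
$(\eta+o(1))d$ with probability $1-o(1)$. Given $j$, their patterns are
distributed as in Lemma~\ref{lem.seen}. We describe $D$ by these
patterns and the indices of its words in $F$, which take $o(dn)$ bits,
followed by the selected blocks, which take
$uw=(1-e^{-\eta}+o(1))dn$ bits.

(ii) If $M$ covers $z$, use \eqref{eq.cover}. Otherwise $M$ misses more
than $(1-\gamma)d^s=(\eta-o(1))|L|$ words of $L$.
\end{proof}

\begin{remark}
Take $\eta=1$ and $\alpha=dn$. The target is in the model class. It has
error $0$, and by (F1) it has $\delta(D\mid L)\le c$ with probability
at least $1-2^{-c}$. Yet with probability $1-o(1)$ the exhaustive
algorithm of \cite{AV} ends with a model of error $1-o(1)$. In any MDL
algorithm, the error is that large from the moment the code length
falls below $0.99\,dn$.

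The language is accepted by a deterministic finite automaton with
$O(dn)$ states, with one trie for each row. By
\cite[Lemmas 3 and 4]{AV}, the theorem also holds when the models are
automata charged by their Kolmogorov complexity.
\end{remark}

\subsection{The Cost in Fit}

The target itself fits and generalizes, although its code is long. One
may therefore try to give up short codes and aim at fit directly. The
next theorem shows that no learner can find such a model from the
sample.

\begin{theorem}\label{th.fit}
Let $\eta$ and $d$ be as in Theorem~\ref{th.lower}. For every learner
there are languages $L$ such that, with probability $1-o(1)$, its model
$M$ for a random sample $D$ has
\[
\delta(D\mid M)\ge(e^{-\eta}-o(1))\,dn
\quad\text{or}\quad\err_L(M)\ge\eta-o(1).
\]
\end{theorem}

\begin{proof}
Choose the book $z$ uniformly at random and sample from $L_z$. The
sampled patterns are independent of $z$. So, given $D$ and the coin
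tosses of the learner, the $v=N-uw$ bits in the unselected blocks are
uniformly distributed. With probability $1-o(1)$ we have
$v=(e^{-\eta}+o(1))dn$ by Lemma~\ref{lem.seen}, and
\[
K(z\mid D,K(D\mid M),M)\ge v-\sqrt n
\]
by (F1). The sample can be computed from $z$ and $o(dn)$ further bits.
With (F3) this gives
\[
K(z\mid M)\ge K(D\mid M)+v-o(dn).
\]
If $M$ covers $z$, then by Lemma~\ref{lem.cover} the left side is at
most $\log\binom md+o(dn)$, and so $\delta(D\mid M)\ge v-o(dn)$.
Otherwise the error is at least $\eta-o(1)$, as before. Finally, fix a
book for which the probability of failure is at most its average.
\end{proof}

For a learner of expected error at most $\eta<1$, apply
Theorems~\ref{th.lower} and~\ref{th.fit} with a value slightly larger
than $\eta$. This gives the two lower bounds stated in the
Introduction.

\section{Generalizing at the Least Cost}\label{sect.upper}

The following learner repeatedly memorizes the example that is most
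surprising given those already memorized. Its model admits every word
that is no more surprising than that example.

\medskip\noindent{\bf Algorithm Greedy $(D,k)$}

\noindent{\bf Step 1.} Put $T_0=\varnothing$ and $H_0=0$. For
$j=0,\ldots,k-1$, select the lexicographically first $x\in D$ that
maximizes $K(T_j\cup\{x\})$, and put $T_{j+1}=T_j\cup\{x\}$ and
$H_{j+1}=K(T_{j+1})$. A word may be selected more than once.

\noindent{\bf Step 2.} For $0\le j<k$, put
\begin{align*}
M_j&=\{y\in\{0,1\}^n:K(T_j\cup\{y\})\le H_{j+1}\},\\
V_j&=H_j+(d+1)(H_{j+1}-H_j).
\end{align*}

\noindent{\bf Step 3.} Output $M_j$ for the first $j$ that minimizes
$V_j$.

\medskip
Each $M_j$ contains $D$. Only finitely many values of $K$ are used, so
the output is computable in the limit.

\begin{theorem}\label{th.greedy}
Let $1\le k\le d$ and $n\ge2$. On every language, the expected error of
Algorithm Greedy is at most $k/(d+1)$. For every sample $D$, its output
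$M$ satisfies
\begin{align*}
\Lambda(M)&\le\rho(d+1,k)\,K(D)+O(d+\log n),\\
\delta(D\mid M)&\le\Big(1-\frac1{d+1}\Big)^k(d+1)n+O(d\log n).
\end{align*}
\end{theorem}

\begin{proof}
{\em Error.} Let $y$ be uniform in $L\setminus D$, so that the expected
error is $\Pr(y\notin M)$. Given $D'=D\cup\{y\}$, the word $y$ is
uniform in $D'$. Run Step~1 on $D'$. It selects $y$ with probability at
most $k/(d+1)$. If it does not select $y$, then by induction it makes
the same selections on $D$ as on $D'$. In that case the sets $M_j$ are
the same for both, and they all contain $y$.

{\em The code length of $M_j$.} Put $q_j=H_{j+1}-H_j$. Then
$0\le q_j\le n+O(\log n)$, where the first inequality holds because a
word may be selected again. The function
\[
T\mapsto\frac1{|T|+1}\sum_{y\notin T}2^{-K(T\cup\{y\})}
\]
on finite sets is lower semicomputable and has sum at most $1$. By (F2)
it is $O(2^{-K(T)})$. Since $K(T_j)\ge H_j$ and $|T_j|<k$, the size of
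$M_j$ is $m_j=O(k2^{q_j})$. Consequently
\[
\log\tbinom{m_j}d\le d\log\frac{em_j}d\le dq_j-d\log\frac dk+O(d).
\]
From a shortest program for $T_j$, together with $n$ and $q_j$, we can
enumerate $M_j$. Given $m_j$ as well, we know when to stop. Thus
$K(M_j)\le H_j+q_j+\log k+O(\log n)$. With $V=\min_jV_j$ we obtain
\begin{equation}\label{eq.V}
\Lambda(M)\le V-d\log\frac dk+O(d+\log n).
\end{equation}

{\em Comparison with $K(D)$.} The inequality $V\le V_j$ is equivalent to
\begin{equation}\label{eq.rec}
V-H_{j+1}\le\Big(1-\frac1{d+1}\Big)(V-H_j).
\end{equation}
Iterating from $H_0=0$, and using $(1+1/d)^j\ge1+j/d$, we get for
$1\le j\le k$
\begin{equation}\label{eq.H}
V\le\rho(d+1,j)H_j,\qquad\rho(d+1,j)\le1+d/j .
\end{equation}
The set $T_k$ is one of at most $(ed/k)^k$ subsets of $D$ with at most
$k$ elements, so $H_k\le K(D)+k\log(d/k)+O(k)$. Writing
$\rho=\rho(d+1,k)$, we find
\begin{align*}
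V&\le\rho K(D)+(k+d)\big(\log(d/k)+O(1)\big)\\
&\le\rho K(D)+d\log(d/k)+O(d).
\end{align*}
Together with \eqref{eq.V}, this is the bound on $\Lambda(M)$.

{\em Fit.} That bound and \eqref{eq.def} give
$\delta(D\mid M)\le(1-1/\rho)\Lambda(M)+O(d+\log n)$. Now use
\eqref{eq.V} and $V\le V_0\le(d+1)(n+O(\log n))$.
\end{proof}

Taking $k=\lfloor\eta(d+1)\rfloor$ gives the upper bounds stated in the
Introduction. The theorem is also nearly exact for small samples.

\begin{theorem}\label{th.fixed}
Fix $d\ge2$. Consider the learners that satisfy
$\Lambda(M)\le rK(D)+o(n)$ on all samples, and let $\eta_d(r)$ be the
infimum over these learners of $\limsup_n\max_L\Ex\,\err_L(M)$. If
$1\le r<\rho(d,d)$, then $\eta_d(r)=1$. If $2\le k\le d$ and
$\rho(d,k)\le r<\rho(d,k-1)$, then
\[
\frac k{d+1}\le\eta_d(r)\le\frac{k+1}{d+1}.
\]
\end{theorem}

\begin{proof}
For the lower bounds, we show that $r<\rho(d,j)$ with $1\le j\le d$
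implies $\eta_d(r)\ge(j+1)/(d+1)$. Let $z$ be incompressible. Let $L$
consist of $j+1$ distinct random words of $P_z$ and the first $d-j$
words of $\{0,1\}^n$. A sample omits exactly one word $y$ of $L$, and
$y\in P_z$ with probability $(j+1)/(d+1)$. Condition on this event. By
Lemma~\ref{lem.seen}, with probability $1-o(1)$ we have
$K(D)\le dn/\rho(d,j)+o(n)$. Then, by \eqref{eq.cover}, the model $M$
of the learner does not cover $z$. Given $D$ and $M$, the word $y$ is
uniform in $P_z\setminus D$, so it lies in $M$ with probability $o(1)$.
Some choice of $L$ gives at least the average error.

The upper bound is trivial for $k=d$. For $k<d$, the monotonicity of
$(1+1/t)^t$ gives
\[
\Big(1+\frac1{d-1}\Big)^k\le\Big(1+\frac1d\Big)^{kd/(d-1)}
\le\Big(1+\frac1d\Big)^{k+1}.
\]
This says that $\rho(d+1,k+1)\le\rho(d,k)$. Apply
Theorem~\ref{th.greedy} with $k+1$ in place of $k$.
\end{proof}

\section{An MDL Algorithm That Can Be Stopped Early}
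\label{sect.anytime}

Algorithm Greedy is not an MDL algorithm, and its error bound applies
only in the limit. A central point of \cite{AV} is that one never knows
when the limit has been reached. We now add a test to the exhaustive
search of \cite{AV}, so that every model along the way generalizes.

Fix rationals $\eta,\varepsilon\in(0,1)$. In this section the implied
constants may depend on them. Let $\alpha=dn+O(\log dn)$ be an upper
bound on $\Lambda(\{0,1\}^n)$ and on the complexity of every sequence
of at most $d$ words.

\medskip\noindent{\bf Algorithm Validated MDL $(D,\eta,\varepsilon)$}

\noindent{\bf Step 1.} Put $D$ in a uniformly random order
$x_1,\ldots,x_d$. Write $X_j=(x_1,\ldots,x_j)$,
$R_j=\{x_{j+1},\ldots,x_d\}$, and $J=\lceil(1-\varepsilon)d\rceil$.

\noindent{\bf Step 2.} For all integers $0\le j<J$ and
$0\le h\le\alpha$ in parallel, list the words $y\in\{0,1\}^n$ with
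$K(X_jy)\le h$, in an order that depends only on $X_j$, $h$, and $n$.
Here $X_jy$ is $X_j$ with $y$ appended. If a moment comes when at most
$\eta|R_j|$ words of $R_j$ are unlisted, the words listed up to the
first such moment form a {\em core}.

\noindent{\bf Step 3.} Meanwhile, run all programs of at most $\alpha$
bits. Admit $(p,M)$ once $p$ has printed a model $M$ for $D$ and $M$
contains a core. Output an admitted pair whenever its code length is
less than that of all earlier outputs.

\medskip
For each order chosen in Step~1, this is an MDL algorithm.

\begin{theorem}\label{th.anytime}
(i) For every language $L$, with probability at least
$1-O(d^2n)e^{-2\varepsilon^3d}$ over the sample and its order, every
model $M$ that is output has $|L\setminus M|\le(\eta+\varepsilon)|L|$.

(ii) For every sample $D$, the final code length $\Phi$ satisfies
\[
\Ex\,\Phi\le\frac{K(D)}{1-e^{-\eta(1-\varepsilon)}}+O(n+d\log dn),
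\]
where the expectation is over the order.
\end{theorem}

\begin{proof}
(i) Fix $j$, $h$, and $X_j$. Then $R_j$ is a uniformly random subset of
$L'=L\setminus\{x_1,\ldots,x_j\}$ of size $d-j>\varepsilon d$. Call an
initial segment of the list {\em poor} if it misses more than
$(\eta+\varepsilon)|L'|$ words of $L'$. The longest poor segment, if
there is one, does not depend on $R_j$. If the core is poor, then this
segment contains the core, and so misses at most $\eta|R_j|$ words of
$R_j$. By (F4) that has probability at most $e^{-2\varepsilon^3d}$.
There are $O(d^2n)$ pairs $(j,h)$, and every output contains $D$ and a
core.

(ii) Put $H_j=K(X_j)$. By (F2), applied to
$X\mapsto\sum_y2^{-K(Xy)}$, there is an integer constant $c_0$ such
that the numbers
\[
c_j(y)=K(X_jy)-H_j+c_0
\]
satisfy $\sum_y2^{-c_j(y)}\le1$. They lie between $0$ and
$n+O(\log n)$. Fix $j<J$, and let $q$ be the
$(\lfloor\eta|R_j|\rfloor+1)$th largest value of $c_j$ on $R_j$,
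counted with multiplicity. At most $\eta|R_j|$ words of $R_j$ have
$c_j>q$. So the list for $h=q+H_j-c_0$ yields a core, which is
contained in $\{y:c_j(y)\le q\}$.

We extend this core to a model for $D$. Sort $\{0,1\}^n$ by $c_j$,
breaking ties lexicographically. The rank of $y$ is at most
$2^{c_j(y)}$. Cut the sorted list into consecutive groups of $2^q$
words, the last one possibly smaller. Then the group of $y$ has number
at most $2^{(c_j(y)-q)^+}$. Let $M_j$ consist of $x_1,\ldots,x_j$ and
all groups that meet $R_j$. The first group is among these and contains
the core. Also $|M_j|\le d2^q$.

The sorted list can be computed from $X_j$, $n$, and the $O(n)$-bit
integer $\sum_{y\in\{0,1\}^n}K(X_jy)$: approximate the terms from above
until their sum is reached. Adding $q$ and the group numbers describes
$M_j$. Therefore
\[
\Lambda(M_j)\le H_j+dq+\sum_{x\in R_j}(c_j(x)-q)^++O(n+d\log dn).
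\]
Let $a_j$ be the mean of $c_j$ on $R_j$. More than $\eta|R_j|$ words of
$R_j$ have $c_j\ge q$, so
\[
|R_j|a_j\ge\eta|R_j|q+\sum_{x\in R_j}(c_j(x)-q)^+ .
\]
Multiplying by $d/(\eta|R_j|)\ge1$, we conclude that
\[
\Lambda(M_j)\le H_j+da_j/\eta+O(n+d\log dn).
\]

We have $\Phi\le\Lambda(M_j)$. Indeed, if $K(M_j)\le\alpha$, then $M_j$
is eventually admitted with a shortest program. Otherwise
$\Lambda(M_j)>\Lambda(\{0,1\}^n)$, and $\{0,1\}^n$ is admitted.

Given $X_j$, the word $x_{j+1}$ is uniform in $R_j$, so
$\Ex a_j=\Ex H_{j+1}-\Ex H_j+c_0$. Hence there is a number
$V=\Ex\Phi-O(n+d\log dn)$ such that, for all $j<J$,
\[
V-\Ex H_{j+1}\le(1-\eta/d)(V-\Ex H_j).
\]
Iterating gives $(1-(1-\eta/d)^J)V\le\Ex H_J$. Finally,
$H_J\le K(D)+O(d\log dn)$ and
$(1-\eta/d)^J\le e^{-\eta(1-\varepsilon)}$.
\end{proof}

The probability in (i) tends to $1$ when $d/\log n\to\infty$. As
$\varepsilon\to0$, the ratio in (ii) approaches the bound of
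Theorem~\ref{th.lower}. Asymptotically, then, the freedom to stop at any
time costs nothing.

\section{Do Simpler Models Help?}\label{sect.simple}

\subsection{Bounding or Weighting the Model Cost}

Compared with models of cost $\alpha=o(dn)$, generalization costs only
$o(dn)$ extra bits. However, no constant multiple of $\alpha$ suffices.

\begin{theorem}\label{th.alpha}
(i) For $1\le\alpha\le k^2n/d$, the output $M$ of Algorithm Greedy has
\[
\Lambda(M)\le\lambda_D(\alpha)+2\sqrt{\alpha dn}+O(n+d\log dn).
\]

(ii) Fix an integer $c\ge2$ and put $p_c=\sum_{i\ge c}e^{-1}/i!$. Let
$L$ be the language of Theorem~\ref{th.lower} for $\eta=1$. With
probability $1-o(1)$, a random sample has a model $M$ with
\begin{align*}
K(M)&\le(p_c+o(1))\,dn,\\
\log\tbinom md&\le(1-cp_c+o(1))\,dn .
\end{align*}
\end{theorem}

\begin{proof}
(i) Let $M^*$, of size $m^*$, attain $\lambda_D(\alpha)$. Since
$T_j\subseteq M^*$, we have $H_j\le K(M^*)+j\log m^*+O(j)$. By
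\eqref{eq.H}, for $1\le j\le k$,
\[
V\le K(M^*)+d\log m^*+d\alpha/j+jn+O(d).
\]
Take $j=\lceil\sqrt{\alpha d/n}\,\rceil$, and use \eqref{eq.V} and
$d\log m^*\le\log\binom{m^*}d+d\log d$.

(ii) As in Lemma~\ref{lem.seen}, take the $d$ patterns independent.
Call a position {\em popular} if at least $c$ patterns select it. A
given position is popular with probability $p_c+o(1)$. The position
selected by a given pattern in a given row is popular with probability
$p_{c-1}+o(1)$, and $p_{c-1}\ge cp_c$ term by term.

The rows are independent, so (F4) applies. With probability $1-o(1)$
there are at most $(p_c+o(1))sd$ popular positions. Also, for some
integer $t=(cp_c-o(1))s$, a given pattern selects fewer than $t$ popular
positions with probability at most $\gamma^2$. By Markov's inequality,
with probability at least $1-\gamma$ there are at most $\gamma d$
sample words with such a pattern.

Let $M$ consist of these exceptional words, and of all $x(z',\pi)$ such
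that $z'$ agrees with $z$ in the popular positions and $\pi$ selects at
least $t$ of them. It is described by $sd$ bits that mark the popular
positions, the blocks in these positions, and $o(dn)$ further bits.
Its size is at most $d+d^s2^{(s-t)w}$.
\end{proof}

In (ii), put $\alpha=(p_c+o(1))dn$. By Theorem~\ref{th.lower}, every
model with error bounded away from $1$ has code length at least
$\lambda_D(\alpha)+(c-1-o(1))\alpha$. Likewise, fix a weight
$\beta\ge1$ and take $c>\beta$. A model that minimizes
$\beta K(M)+\log\binom md$ has
$\Lambda(M)\le(1-(c-\beta)p_c+o(1))dn$, and hence error $1-o(1)$.
The exact order of the extra cost for small $\alpha/(dn)$ remains open.

\subsection{Minimal Sufficient Statistics}

A model with $\Lambda(M)\le K(D)+O(\log n)$ is a sufficient statistic
to logarithmic precision, and it is minimal if no substantially simpler
model is sufficient. So far the target was not such a model. Our last
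example shows that even if it is, another minimal sufficient statistic
can miss almost all of it.

\begin{theorem}\label{th.two}
Fix $d\ge2$, and let $n=4db$ with $b\to\infty$. There is a language $L$
of $2^{n/2}$ words such that, with probability $1-o(1)$, a random sample
$D$ has a model $L'$ with $|L'|=|L|$ and $|L'\cap L|=2^{n/4}$ for which:

(i) $K(L')\le K(L)+O(\log n)$, and both $\Lambda(L)$ and $\Lambda(L')$
are at most $K(D)+O(\log n)$;

(ii) every model $M$ for $D$ with $K(M)\le K(L)-t$ has
$\Lambda(M)\ge K(D)+\min\{b,t/d\}-O(\log n)$.
\end{theorem}

\begin{proof}
Let $\mathbb F$ be the field of $2^b$ elements, and view words as pairs
$(u,v)\in\mathbb F^{2d}\times\mathbb F^{2d}$. Consider the symmetric
matrices
\[
S=\begin{pmatrix}A&B\\B^T&0\end{pmatrix}
\]
with $d\times d$ blocks. Say there are $2^g$ of them. Choose one with
$K(S)\ge g$, and let $L=\{(u,Su):u\in\mathbb F^{2d}\}$.

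(i) Let the columns of $U$ be the vectors $u$ of the sample, and let
$U_1,U_2$ be the upper and lower halves of $U$. With probability
$1-o(1)$ the matrix $U_1$ is invertible. Then $U$ and $SU$ determine
first $B$ and then $A$, so $L$ is computable from $D$. By (F3) and
(F1), with probability $1-o(1)$,
\begin{equation}\label{eq.suff}
K(D)\ge K(L,D)-O(1)\ge\Lambda(L)-O(\log n).
\end{equation}
Let $C=(-U_2U_1^{-1}\ \ I)$, $S'=S+C^TC$, and
$L'=\{(u,S'u):u\in\mathbb F^{2d}\}$. Since $CU=0$, the set $L'$
contains $D$. The lower right block of $C^TC$ is $I$, so $C^TC$ has
rank $d$ and $|L\cap L'|=2^{db}$. The matrix $S'$ is symmetric with
lower right block $I$, so $K(L')\le g+O(\log n)$. With \eqref{eq.suff}
this proves (i).

(ii) Any two words of $L$ are orthogonal under the nondegenerate form
$\langle(u,v),(u',v')\rangle=u^Tv'-v^Tu'$. For a nontrivial additive
character $\chi$ of $\mathbb F$, the $2^n\times2^n$ matrix
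$(\chi(\langle x,y\rangle))$ has orthogonal rows and hence operator
norm $2^{n/2}$. Write $m=2^{n/2+\tau}$. Averaging over all characters
shows that the number of orthogonal pairs in $M\times M$ is at most
\[
m^22^{-b}+m2^{n/2}=m^2(2^{-b}+2^{-\tau}).
\]
Describe two words of $D$ as such a pair, and the others by their
indices in $M$. This gives
$K(D)\le\Lambda(M)-\min\{b,\tau\}+O(\log n)$. On the other hand,
\eqref{eq.suff} gives $\Lambda(M)\ge\Lambda(L)-O(\log n)$, and
therefore $d\tau\ge t-O(\log n)$.
\end{proof}

\appendix[Preliminaries]

Facts (F1)--(F3) can be found in \cite{LV}, and (F4) in \cite{Ho}.

(F1) $K$ is upper semicomputable and $\sum_x2^{-K(x)}\le1$. For each
$y$ and integer $h\ge0$, fewer than $2^h$ objects $x$ have
$K(x\mid y)<h$.

(F2) {\em Coding theorem.} If $\mu\ge0$ is lower semicomputable and
$\sum_x\mu(x)\le1$, then $\mu(x)=O(2^{-K(x)})$.

(F3) {\em Symmetry of information.} Up to an additive constant,
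$K(x,y\mid z)=K(x\mid z)+K(y\mid x,K(x\mid z),z)$.

(F4) {\em Hoeffding's inequality.} A sum of $s$ independent variables
with values in $[0,w]$ exceeds its mean by $\xi sw$ or more with
probability at most $e^{-2\xi^2s}$. The same bound holds for the lower
tail, and for sampling without replacement.

We also use $(m/d)^d\le\binom md\le\sum_{i\le d}\binom mi\le(em/d)^d$
for $1\le d\le m$.

\end{document}
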